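\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mv}{{\rm MV}}
\newcommand{\tO}{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Bootstrap Bands for Mass Volume Curves:\\ Exact Effect of the Bandwidth and Root-$n$ Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the accuracy of a bootstrap confidence band for a Mass Volume curve depends on the bandwidth $h$ used for resampling. The available guarantee is of order $(\log n/n)^{2/5}$ and prescribes the bandwidth of density estimation. We show that, for every small $h\geq 0$, the bootstrap law of the sup norm statistic lies within $n^{-1/2}$, up to logarithmic factors, of an explicit deterministic law. The noise in the resampling distribution averages out along the curve, except for a systematic increase of the critical value, of exact order $\min(n^{-1/4},n^{-1}h^{-3/2})$. Consequently, for $n^{-1/3}\leq h\leq n^{-1/4}$ the smoothed bootstrap attains the rate $n^{-1/2}$ up to logarithms, and no estimator of the law of the statistic has a faster rate. Below this window the band always overcovers, and above it the smoothing bias takes over. We also obtain a band with the same coverage accuracy that needs no bandwidth. The proofs rest on an expansion of Brownian non-crossing probabilities that is uniform over arbitrarily rough perturbations of the boundary.
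\end{abstract}

\section{Introduction}

Monitoring systems, whether they watch engines, payments or network traffic, commonly sort observations by a scoring function $s$ and pass the lowest scores on for inspection. Labels being scarce, the quality of $s$ has to be judged from unlabeled data. The \textit{Mass Volume curve} ($\mv$ curve) of \citet{CJ13} and \citet{CT18} serves this purpose. For each probability $t$, it records the volume of the upper level set of $s$ that carries mass $t$. To assess the empirical curve, \citet{CT18} surround it with a sup norm ball, whose radius is found by resampling the scores from a kernel estimate with bandwidth $h$. Their Theorem~2 bounds the error of the bootstrap distribution by $O(\sqrt{\log(1/h)/(nh)}+h^2)$. This leads to the choice $h\sim(\log n/n)^{1/5}$ and to the rate $(\log n/n)^{2/5}$, which is to our knowledge still the best guarantee for this band. A similar approach to ROC curves is taken in \citep{BCV08}.

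The naive bootstrap of \citet{Efron}, which corresponds to $h=0$, is consistent for quantile processes \citep{BF81}. The case for smoothing comes from the theory of a \textit{single} quantile. There the naive bootstrap distribution has a random error of order $n^{-1/4}$ \citep{Singh,FR89}, although the coverage error is only $O(n^{-1/2})$ \citep{FK91}. The gains from smoothing are well understood, see \citep{HDR89} and \citep{HL05}. At a single level, however, estimating the limit law amounts to estimating a density at a point, whereas the law of a supremum involves the density along a whole interval. We therefore ask what the bandwidth actually does to the band.

The answer differs from the pointwise theory. The fluctuations of the kernel estimate cancel along the curve, so that the term $\sqrt{\log(1/h)/(nh)}$ is absent from the true error. They leave one trace: a supremum tends to be attained where the noise is favorable, and this inflates the bootstrap statistic by a deterministic amount. We compute that amount for every bandwidth, with a remainder of order $n^{-1/2}$ up to logarithms (Theorem~\ref{thm:law}). It follows that the algorithm of \citet{CT18}, run with $n^{-1/3}\leq h\leq n^{-1/4}$, is accurate to order $n^{-1/2}$ up to logarithms, under less smoothness than they require (Theorem~\ref{thm:band}). The exponent $1/2$ is optimal for estimating the law of the statistic, and we find the leading coverage error on both sides of the window. The results also apply to bands of constant width for an ordinary quantile function.

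The main tool is an expansion of the probability that a Brownian bridge stays between two perturbed boundaries. Derivatives of non-crossing probabilities in $\mathcal C^2$ or Cameron--Martin directions were obtained by \citet{BD10}, who express them through Brownian meanders, and by \citet{LB24}. Higher derivatives are studied in \citep{Liang26}. The perturbations produced by the bootstrap oscillate on a scale that shrinks with $n$, and their effect is not linear. To handle them we view the path from its maximum as a two-sided Bessel process. This idea is due to \citet{AGP95}, who used it to study discretization errors. The resulting shift of the boundary is akin to the continuity correction of \citet{BGK97}.

Section~\ref{sec:background} sets up the problem. Section~\ref{sec:rough} states the boundary expansion and introduces the function that measures the effect of roughness. The statistical results are in Section~\ref{sec:main}. All proofs are in the Appendix.

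\section{Background and Preliminaries}\label{sec:background}

\subsection{Framework and Notations}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with law $F$, and let $s$ be a fixed scoring function. The mass and the volume of its level sets are
\[
\alpha_s(z)=\PP\{s(X)\geq z\}\quad\text{and}\quad\lambda_s(z)={\rm Leb}\{s\geq z\}.
\]
For a nonincreasing function $\alpha$ we write $\alpha^{-1}(t)=\inf\{z:\alpha(z)\leq t\}$. The $\mv$ curve and its empirical version are $\mv_s=\lambda_s\circ\alpha_s^{-1}$ and $\widehat\mv_s=\lambda_s\circ\widehat\alpha_s^{-1}$, where $\widehat\alpha_s(z)=n^{-1}\sum_i\II\{s(X_i)\geq z\}$. We fix $\varepsilon\in(0,1/2)$ and work on the interval of masses $I=[\varepsilon,1-\varepsilon]$. The following assumptions will be used.

\begin{itemize}
\item[\bf(A1)] The function $\alpha_s$ is continuous. On an open interval $J$ containing $\alpha_s^{-1}(I)$, both $\alpha_s$ and $\lambda_s$ are of class $\mathcal C^2$ with negative derivatives.
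\item[\bf(A2)] The kernel $K$ is a Lipschitz probability density on $\RR$, with mean zero and support in $[-1,1]$.
\item[\bf(A3)] The density $f_s=-\alpha_s'$ is of class $\mathcal C^2$ on $J$.
\end{itemize}

Positive constants $C$ and $c$ may change from line to line. They never depend on $n$ or $h$.

\subsection{Bootstrap Bands}

For $h\geq0$, set
\[
\widetilde\alpha_s(z)=\int\widehat\alpha_s(z-hv)K(v)dv,\qquad\widetilde\mv_s=\lambda_s\circ\widetilde\alpha_s^{-1}.
\]
Draw $n$ independent scores from the law with tail function $\widetilde\alpha_s$, and let $\mv_s^{Boot}$ be their empirical $\mv$ curve. The statistic and its bootstrap version are
\[
T_n=\sqrt n\sup_I|\widehat\mv_s-\mv_s|,\qquad T_n^*=\sqrt n\sup_I|\mv_s^{Boot}-\widetilde\mv_s|,
\]
with the value $+\infty$ if an infinite volume occurs. Let $H_n$ be the distribution function of $T_n$, and $H_n^*$ that of $T_n^*$ given the data. For a fixed $\eta\in(0,1)$, let $\widehat\nu_n$ be the $(1-\eta)$-quantile of $H_n^*$. The band is $\widehat\mv_s\pm\widehat\nu_n/\sqrt n$ and its coverage is $\PP\{T_n\leq\widehat\nu_n\}$. As in Theorem~2 of \citet{CT18}, Monte-Carlo errors in the volumes and in $H_n^*$ are left aside.

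We also need the smoothed population quantities
\[
\alpha_h=\EE\widetilde\alpha_s,\qquad M_h=\lambda_s\circ\alpha_h^{-1},\qquad q_h=M_h',\qquad j_h=|\lambda_s'|\circ\alpha_h^{-1}.
\]
Under (A1) and (A2), the functions $\log q_h$ and $\log j_h$ are bounded in $\mathcal C^1$ on a neighborhood of $I$, uniformly in small $h$. We write $q=q_0=\mv_s'$ and $j=j_0$. With $B$ a standard Brownian bridge, the limit of $H_n$ is
\[
H(x)=\PP\{q|B|\leq x\text{ on }I\}.
\]

\section{Crossing Rough Boundaries}\label{sec:rough}

Given the data, the event $\{T_n^*\leq x\}$ essentially asks a Brownian bridge to stay between two boundaries, each the sum of a smooth curve and a small oscillating term. This section describes the effect of such terms.

\subsection{A Uniform Expansion}

Let $R$ be a two-sided Bessel process: $(R(t))_{t\geq0}$ and $(R(-t))_{t\geq0}$ are the norms of two independent three-dimensional Brownian motions started at the origin. For functions $c_\pm$ and $\xi$ on $I$ and for $\theta\in I$, put
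\[
\Pi(c_+,c_-)=\PP\{-c_-\leq B\leq c_+\text{ on }I\},\qquad
\gamma_\theta(\xi)=\EE\sup_{t\in I}\{\xi(t)-R(t-\theta)\}.
\]
When the arguments are random, these averages are over $B$ and $R$ only. We abbreviate $\Pi(g,g)$ to $\Pi(g)$ and write $d(\theta)$ for the distance from $\theta$ to the endpoints of $I$.

\begin{proposition}\label{prop:rough}{\sc (Rough perturbations)}
There are constants $C$ and $L_0$, depending only on $\varepsilon$, with the following property. Let $L\geq L_0$ and $e^{-L}\leq\ell\leq1$, and let $g\in\mathcal C^1(I)$ satisfy $g\geq1/L$ and $|g'|\leq L$. There is a function $p_g$, determined by $g$ and given in \eqref{eq:pg}, such that $0<p_g(\theta)\leq L^Cd(\theta)^{-1/2}$ inside $I$ and:
\begin{enumerate}
\item[(i)] for all continuous $\xi_+,\xi_-$ bounded in absolute value by $\ell$,
\[
\Bigl|\Pi(g-\xi_+,g-\xi_-)-\Pi(g)+\int_Ip_g(\theta)\{\gamma_\theta(\xi_+)+\gamma_\theta(\xi_-)\}d\theta\Bigr|\leq L^C\ell^2;
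\]
\item[(ii)] if $|\xi|\leq\ell$ and $\xi$ is $\ell$-Lipschitz, then $|\Pi(g-\xi)-\Pi(g)+2\int_Ip_g\xi|\leq L^C\ell^2$.
\end{enumerate}
\end{proposition}

No modulus of continuity enters assertion $(i)$. Taking $g=x/q$, $\xi$ a small multiple of $1/q$ and $L=\log(1/\ell)$ in $(ii)$, we see that $H$ is differentiable on $(0,\infty)$, with $H'(x)=2\int_Ip_{x/q}/q>0$. We may thus define
\begin{equation}\label{eq:mu}
\nu=H^{-1}(1-\eta),\qquad\mu(dt)=\frac{2p_{\nu/q}(t)}{H'(\nu)q(t)}\,dt.
\end{equation}
Then $\mu$ is a probability measure on $I$. Informally, it is the law of the point where $q|B|$ peaks, given that the peak has height $\nu$.

\subsection{The Roughness Profile}

\begin{definition}{\sc (Roughness profile)}
Let $\beta$ be a two-sided Brownian motion independent of $R$. For $r\geq0$, set
\[
S_r(t)=\int\{\beta(t+1+rv)-\beta(t+rv)\}K(v)dv,\qquad\kappa(r)=\EE\sup_{t\in\RR}\{S_r(t)-R(t)\}.
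\]
\end{definition}

The function $\kappa$ depends only on the kernel, and $\kappa(0)$ is a universal constant.

\begin{proposition}\label{prop:kappa}{\sc (Properties of the profile)}
Under (A2), the following assertions hold.
\begin{enumerate}
\item[(i)] $c(1+r)^{-3/2}\leq\kappa(r)\leq C(1+r)^{-3/2}$ for all $r\geq0$.
\item[(ii)] $|\kappa(r)-\kappa(r')|\leq C|\log(r/r')|$ for all $r,r'>0$.
\item[(iii)] As $r\to\infty$,
\[
r^{3/2}\kappa(r)\longrightarrow c_K=\frac1{2\sqrt{2\pi}}\int_0^\infty\|K(\cdot+t)-K\|_2^2\,\frac{dt}{t^{3/2}}.
\]
\end{enumerate}
\end{proposition}

\section{Accuracy of the Bootstrap}\label{sec:main}

In this section, \textit{with high probability} means with probability at least $1-Ce^{-c\log^2n}$. By the Borel--Cantelli lemma, such statements hold almost surely for all large $n$ along any fixed sequence of bandwidths.

\subsection{The Bootstrap Law}

The first theorem identifies the distribution that the bootstrap actually computes.

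\begin{theorem}\label{thm:law}{\sc (Deterministic equivalent)}
Assume (A1) and (A2). For $x>0$, let
\[
H_{n,h}(x)=\PP\Bigl\{q_h|B|+n^{-1/4}\sqrt{xq_h}\;\kappa\Bigl(\frac{\sqrt n\,hj_h}{x}\Bigr)\leq x\text{ on }I\Bigr\}.
\]
There is $h_0>0$ such that, for every $n\geq3$ and every $h\in[0,h_0]$, with high probability,
\[
\sup_{x>0}|H_n^*(x)-H_{n,h}(x)|\leq n^{-1/2}(\log n)^C.
\]
\end{theorem}

The argument of $\kappa$ is the width $hj_h$ of the kernel on the volume scale, divided by the half-width $x/\sqrt n$ of the band.

\subsection{The Choice of the Bandwidth}

Two quantities govern the error of the band. With $\nu$ and $\mu$ as in \eqref{eq:mu}, the \textit{roughness term} is
\[
D_{n,h}=n^{-1/4}\int_I\sqrt{\nu q}\;\kappa\Bigl(\frac{\sqrt n\,hj}{\nu}\Bigr)d\mu.
\]
By Proposition~\ref{prop:kappa}, it is positive and of exact order $\min(n^{-1/4},n^{-1}h^{-3/2})$. Moreover,
\begin{equation}\label{eq:D}
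D_{n,0}=\frac{\kappa(0)}{n^{1/4}}\int_I\sqrt{\nu q}\,d\mu,\qquad
D_{n,h}\sim\frac{c_K\nu^2}{nh^{3/2}}\int_I\frac{q^{1/2}}{j^{3/2}}\,d\mu\quad\text{if }\sqrt n\,h\to\infty.
\end{equation}
Under (A3), the \textit{bias coefficient} is $\bar b=\nu\int_Ib\,d\mu$, where
\[
b=-\frac12\int v^2K(v)dv\cdot\Bigl((\log f_s)''+(\log f_s)'\frac{\lambda_s''}{\lambda_s'}\Bigr)\circ\alpha_s^{-1}.
\]

\begin{theorem}\label{thm:band}{\sc (Rate, critical value and coverage)}
Assume (A1)--(A3) and let $0\leq h=h_n\leq n^{-1/8}$. There is a deterministic sequence $e_n=n^{-1/2}(\log n)^C+o(h^2)$ such that the following assertions hold.
\begin{enumerate}
\item[(i)] With high probability, $\sup_x|H_n^*(x)-H_n(x)|\leq(\log n)^C(n^{-1/2}+D_{n,h}+h^2)$.
\item[(ii)] With high probability, $|\widehat\nu_n-\nu-D_{n,h}-\bar bh^2|\leq e_n$.
\item[(iii)] $\PP\{T_n\leq\widehat\nu_n\}=1-\eta+H'(\nu)(D_{n,h}+\bar bh^2)+O(e_n)$.
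\end{enumerate}
In particular, if $n^{-1/3}\leq h\leq n^{-1/4}$, the errors in distribution, critical value and coverage are all $O(n^{-1/2}(\log n)^C)$. For $h=0$ the terms in $h^2$ are absent and (A3) is not needed.
\end{theorem}

For $h=n^{-a}$, assertion $(iii)$ gives the following picture.
\begin{center}
\begin{tabular}{lll}
\hline
Bandwidth & Order of the coverage error & Direction\\
\hline
$a\geq1/2$, or $h=0$ & $n^{-1/4}$ & overcoverage\\
$1/3<a<1/2$ & $n^{-1+3a/2}$ & overcoverage\\
$1/4\leq a\leq1/3$ & at most $n^{-1/2}(\log n)^C$ & \\
$1/8\leq a<1/4$ & $n^{-2a}$, provided $\bar b\neq0$ & sign of $\bar b$\\
\hline
\end{tabular}
\end{center}
The exponent $1/3$ is thus sharp for every distribution satisfying the assumptions, and the exponent $1/4$ is sharp whenever $\bar b\neq0$. For instance, $\bar b>0$ if $s(x)=(1-|x|)_+$ and $X$ is a centered Gaussian variable conditioned to lie in $[-1,1]$. In such cases the bandwidth $(\log n/n)^{1/5}$ does give a coverage error of order $(\log n/n)^{2/5}$, and this error is due to oversmoothing alone.

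No method can estimate $H_n$ at a rate faster than $n^{-1/2}$, even locally.

\begin{proposition}\label{prop:lower}{\sc (Lower bound)}
Under (A1), there are laws $F_n$ with $dF_n/dF=1+O(n^{-1/2})$ such that, for large $n$, every estimator $\check H$ of the distribution function of $T_n$ satisfies
\[
\max_{P\in\{F,F_n\}}P^{\otimes n}\Bigl\{\sup_x|\check H(x)-H_n^P(x)|\geq cn^{-1/2}\Bigr\}\geq c,
\]
where $H_n^P$ denotes $H_n$ under $P$. The laws $F_n$ satisfy (A1) uniformly in large $n$. They also satisfy (A3) uniformly if $\alpha_s$ and $\lambda_s$ are of class $\mathcal C^3$ on $J$.
\end{proposition}

\subsection{A Band Without a Bandwidth}

Since the leading error of the naive bootstrap is deterministic, it can be removed by Richardson extrapolation, a device brought to the bootstrap by \citet{BY88}. Let $m=\lfloor n/16\rfloor$. Compute the naive critical value $\widehat\nu_n$ from the whole sample and the naive critical value $\widehat\nu_m$ from $X_1,\dots,X_m$ alone.

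\begin{corollary}\label{cor:extra}{\sc (Extrapolated bootstrap)}
Under (A1) alone,
\[
\PP\{T_n\leq2\widehat\nu_n-\widehat\nu_m\}=1-\eta+O(n^{-1/2}(\log n)^C).
\]
\end{corollary}

\begin{remark}{\sc (Quantile functions)}
The proofs only use that $\lambda_s$ is a nonincreasing function satisfying (A1). Replacing it by $z\mapsto-z$ gives the same results for the constant width bootstrap band of a quantile function. Bands obtained by inverting the Kolmogorov--Smirnov test need no resampling, but their width varies with the level and they do not estimate the law of the sup norm error.
\end{remark}

\section{Conclusion}

Calibrating a band for the whole $\mv$ curve is a root-$n$ problem, up to logarithms, even though the law of each point of the empirical curve depends on a density value. The bandwidth should balance the bias $h^2$ against the roughness term $n^{-1}h^{-3/2}$, and any choice between $n^{-1/3}$ and $n^{-1/4}$ makes both $O(n^{-1/2})$. We have not optimized the logarithmic factors, and we do not know a closed form for $\kappa(0)$.

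\appendix

\section{Proofs}

Throughout, $L$ is a large parameter, equal to $\log n$ whenever a sample is involved. Both $A\lesssim A'$ and $A=\tO(A')$ mean $|A|\leq L^CA'$. A number is \textit{negligible} if it is at most $Ce^{-cL^2}$, and an event is negligible if its probability is. Bessel processes are three-dimensional, and $N$ denotes a standard Gaussian variable. We use the following classical facts.

\begin{itemize}
\item[(F1)] Outside a negligible event, a Brownian motion or bridge $W$ on a fixed bounded interval satisfies $|W(t)-W(t')|\leq L(|t-t'|+e^{-2L})^{1/2}$ for all $t,t'$. For a Brownian motion started at $0$ and $y\leq1$, we have $e^{-C/y^2}\leq\PP\{\sup|W|\leq y\}\leq Ce^{-c/y^2}$.
\item[(F2)] A Bessel process solves $dR=dW+dt/R$. Started at $y>0$, its law on $[0,t]$ has density $\II\{\min\omega>0\}\omega(t)/y$ with respect to that of a Brownian motion $\omega$ started at $y$. Started at $0$, $R(t)$ has density $y\,k_t(y)$, where $k_t(y)=\sqrt{2/\pi}\,t^{-3/2}ye^{-y^2/(2t)}\leq C/t$ \citep{RY99}.
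\item[(F3)] $\inf_{u\geq t}R(u)$ has the law of $\sqrt t|N|$ \citep{Pitman}.
\item[(F4)] For a Brownian motion $W$ on $[t_0,t_1]$ and a functional $\Psi\geq0$,
\[
\EE\Psi(W-\min W)=\int_{t_0}^{t_1}\EE\Bigl[\frac{\Psi(R(\cdot-\theta))}{2R(t_0-\theta)R(t_1-\theta)}\Bigr]d\theta.
\]
This combines the decomposition at the minimum into two meanders \citep{Denisov} with the density of the meander relative to the Bessel process \citep{Imhof}.
\item[(F5)] The empirical process of $n$ uniform variables can be coupled with a Brownian bridge so that their sup distance is $\tO(n^{-1/2})$ outside a negligible event \citep{KMT}. The same holds for the uniform quantile process \citep[Theorem~1]{CR78}.
\item[(F6)] Gaussian measures are log-concave \citep{Borell}. A Brownian functional that is $A$-Lipschitz along Cameron--Martin directions deviates from its mean by more than $zA$ with probability at most $2e^{-z^2/2}$ \citep{Ledoux}.
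\end{itemize}

The three lemmas stated below are proved in Appendix~\ref{sec:technical}.

\subsection{Rough Perturbations: Proof of Proposition \ref{prop:rough}}

The first lemma shows that $\gamma_\theta(\xi)$ depends mostly on the values of $\xi$ near $\theta$.

\begin{lemma}\label{lem:local}
Let $e^{-L}\leq\ell\leq1$ and $|\xi|,|\xi'|\leq\ell$ on $I$. With $I_k=I\cap[\theta+k\ell^2,\theta+(k+1)\ell^2]$,
\begin{equation}\label{eq:local}
|\gamma_\theta(\xi)-\gamma_\theta(\xi')|\leq C\sum_{k:\,I_k\neq\emptyset}(1+|k|)^{-3/2}\sup_{I_k}|\xi-\xi'|.
\end{equation}
In particular, if $|\xi(t)-\xi'(t)|\lesssim\ell^2+\ell|t-\theta|^{1/2}$ on $I$, the left-hand side is $\tO(\ell^2)$.
\end{lemma}

Comparing $\xi$ with the constant $\xi(\theta)$ shows that $(ii)$ follows from $(i)$. Once the bound on $p_g$ is known, $(i)$ is trivial for $\ell>L^{-3}$. We therefore assume $\ell\leq L^{-3}$.

\paragraph{First step: linearization.}
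Let $W$ be a Brownian motion on $I$ with $W(\varepsilon)=0$, and let $\rho$ be $(2\pi)^{1/4}$ times the $\mathcal N(0,\varepsilon)$ density. On $I$, the bridge has the law of $z+W$ under the weight $\rho(z)\rho(z+W(1-\varepsilon))dz$. Hence
\begin{equation}\label{eq:rep}
\Pi(c_+,c_-)=\EE\int\II\{-\inf(c_-+W)\leq z\leq\inf(c_+-W)\}\,\rho(z)\rho(z+W(1-\varepsilon))\,dz.
\end{equation}
In particular, $\Pi$ is $C$-Lipschitz for the sup norm.

Put $m_\pm=\min(g\mp W)$ and $\Gamma^\pm=m_\pm-\min(g-\xi_\pm\mp W)$, so that $|\Gamma^\pm|\leq\ell$. For the perturbed boundaries, the interval of integration is $[-m_-+\Gamma^-,m_+-\Gamma^+]$.

The sum $m_++m_-$ is a concave function of $W$, so $\Phi(y)=\PP\{m_++m_-\geq y\}$ is log-concave by (F6). By (F1), $\Phi(1/L)\geq\PP\{\sup|W|\leq1/(2L)\}\geq e^{-CL^2}$. The slope of $\log\Phi$ on $[-2\ell,2\ell]$ is therefore at least $-CL^3$, and
\[
\PP\{-2\ell\leq m_++m_-<2\ell\}\lesssim\ell.
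\]
On this event both intervals of integration, perturbed and unperturbed, have length $O(\ell)$. If $m_++m_-<-2\ell$, both are empty. If $m_++m_-\geq2\ell$, we expand at the two endpoints, the weight being Lipschitz in $z$. Using the symmetry $W\mapsto-W$, we get
\begin{equation}\label{eq:lin}
\Pi(g-\xi_+,g-\xi_-)=\Pi(g)-\mathcal J(\xi_+)-\mathcal J(\xi_-)+\tO(\ell^2),
\end{equation}
where, with $Y=g-W-m_+$,
\[
\mathcal J(\xi)=\EE\Bigl[\rho\bigl((g-Y)(\varepsilon)\bigr)\,\rho\bigl((g-Y)(1-\varepsilon)\bigr)\,\II\{Y<2g\text{ on }I\}\,\max_I(\xi-Y)\Bigr].
\]

\paragraph{Second step: decomposition at the minimum.}
The process $Y$ is a Brownian motion with drift $g'$, minus its minimum. For $\theta$ inside $I$, put $t_+=1-\varepsilon-\theta$, $t_-=\theta-\varepsilon$, $g_\pm(t)=g(\theta\pm t)$, $R_\pm(t)=R(\pm t)$ and
\begin{align*}
\mathcal E^\pm_t&=\exp\Bigl(\int_0^tg_\pm'\,dR_\pm-\frac12\int_0^t(g_\pm')^2\Bigr),\\
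w_\theta^\pm&=\mathcal E^\pm_{t_\pm}\,\II\{R_\pm<2g_\pm\text{ on }[0,t_\pm]\}\,\frac{\rho(g_\pm(t_\pm)-R_\pm(t_\pm))}{R_\pm(t_\pm)}.
\end{align*}
The Cameron--Martin formula and (F4) give
\[
\mathcal J(\xi)=\frac12\int_I\EE[w_\theta^+w_\theta^-\Gamma]\,d\theta,\qquad\Gamma=\max_{t\in I}\{\xi(t)-R(t-\theta)\}.
\]
Here the stochastic integral is carried through (F4) by approximating $g'$ uniformly with step functions. We define
\begin{equation}\label{eq:pg}
p_g(\theta)=\tfrac12\,\EE w_\theta^+\,\EE w_\theta^-.
\end{equation}
Since $\EE\Gamma=\gamma_\theta(\xi)$, it remains to show that the weights are almost uncorrelated with $\Gamma$.

\begin{lemma}\label{lem:weights}
Let $T_\pm=\min(t_\pm/2,L^{-6})$ and $N_r^\pm=\EE[w_\theta^\pm\mid R_\pm(t),\,t\leq r]$. Then $0<N_0^\pm\leq CT_\pm^{-1/2}$. If $T_\pm\geq\ell^2$, then moreover
\begin{enumerate}
\item[(a)] $\EE\bigl[w_\theta^\pm\,\II\{\min_{[T_\pm,t_\pm]}R_\pm\leq2\ell\}\bigr]\lesssim\ell/T_\pm$;
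\item[(b)] for $\ell^2\leq r\leq T_\pm$, $|N_r^\pm-N_0^\pm|$ is at most $L^C\sqrt r/T_\pm$ plus a nonnegative variable with negligible mean.
\end{enumerate}
\end{lemma}

One of $T_+,T_-$ equals $L^{-6}$. With $T=T_+\wedge T_-$ we therefore have $p_g(\theta)\lesssim T^{-1/2}\lesssim d(\theta)^{-1/2}$, as announced.

\paragraph{Third step: decorrelation.}
The points $\theta$ with $T<\ell^2$ satisfy $d(\theta)<2\ell^2$. As $|\Gamma|\leq\ell$, they contribute $\tO(\ell^2)$ both to $\mathcal J(\xi)$ and to $\int p_g(\theta)\gamma_\theta(\xi)d\theta$.

Now let $T\geq\ell^2$. Let $\Gamma_r$ be the maximum of $\xi(\theta+t)-R(t)$ over $t\in[-(r\wedge T_-),r\wedge T_+]$. Given $R$ on this interval, the conditional mean of $w_\theta^+w_\theta^-$ is $\mathcal N_r=N^+_{r\wedge T_+}N^-_{r\wedge T_-}$. Summing over $r=2^k\ell^2\leq1$, $k\geq0$, we obtain
\begin{align*}
\EE[(w_\theta^+w_\theta^--\mathcal N_0)\Gamma]={}&\EE[(\mathcal N_{\ell^2}-\mathcal N_0)\Gamma_{\ell^2}]+\sum_r\EE[(\mathcal N_{2r}-\mathcal N_0)(\Gamma_{2r}-\Gamma_r)]\\
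&+\EE[(w_\theta^+w_\theta^--\mathcal N_0)(\Gamma-\Gamma_1)].
\end{align*}
By Lemma~\ref{lem:weights}(b), $|\mathcal N_r-\mathcal N_0|\lesssim\sqrt r/T$ for $r\geq\ell^2$, up to a variable with negligible mean. The first term is thus $\tO(\ell^2/T)$.

Enlarging the interval changes the maximum by at most $2\ell$, and only if $R\leq2\ell$ somewhere in the added part. By (F3), $\PP\{\Gamma_{2r}\neq\Gamma_r\}\leq C\ell/\sqrt r$. Each of the $O(L)$ terms of the sum is therefore $\tO(\ell^2/T)$. So is the last term, by Lemma~\ref{lem:weights}(a), (F3) and $\mathcal N_0\lesssim T^{-1/2}$.

Finally, $\int_{\{T\geq\ell^2\}}d\theta/T\lesssim1$. Hence $\mathcal J(\xi)=\int p_g(\theta)\gamma_\theta(\xi)d\theta+\tO(\ell^2)$, and \eqref{eq:lin} gives $(i)$. \qed

\subsection{The Roughness Profile: Proof of Proposition \ref{prop:kappa}}

For any continuous process $\chi$ independent of $R$, (F3) gives
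\begin{equation}\label{eq:dyadic}
\EE\sup_{t\leq|u|\leq2t}(\chi(u)-R(u))_+\leq t^{-1/2}\,\EE\sup_{|u|\leq2t}\chi(u)^2.
\end{equation}
The process $S_r$ is stationary, centered and Gaussian. Its variance is at most $1$ and $\EE(S_r(t)-S_r(0))^2\leq2|t|$. By the usual chaining bound,
\begin{equation}\label{eq:supS}
\EE\sup_{|u|\leq t}S_r(u)^2\leq C\log(2+t)\quad\text{uniformly in }r.
\end{equation}
Summing \eqref{eq:dyadic} over dyadic $t\geq1$ shows that $\kappa$ is bounded and that $\EE\sup(3S_0-R)<\infty$.

\paragraph{Assertion $(ii)$.}
For a compactly supported signed measure $\pi$, let
\[
\mathcal K(\pi)=\EE\sup_t\Bigl\{\int S_0(t+z)\pi(dz)-R(t)\Bigr\}.
\]
This functional is convex and nonnegative. A measure of total variation at most $3$ is a mixture of point masses of weight $\pm3$. By Jensen's inequality, stationarity and symmetry, $\mathcal K\leq\EE\sup(3S_0-R)$ on such measures. A convex function that is bounded on the ball of radius $3$ is Lipschitz on the unit ball. It remains to note that $K_r=K(\cdot/r)/r$ satisfies $\|K_r-K_{r'}\|_1\leq C|\log(r/r')|$.

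\paragraph{Assertion $(iii)$.}
Let $a=1/r\leq1$, $\zeta(t)=\int K(w-t)d\beta(w)$ and
\[
\chi_a(t)=a^{-1}\int_0^a\{\zeta(t+z)-\zeta(z)\}dz.
\]
Brownian scaling gives $r^{3/2}\kappa(r)=a^{-2}\EE\sup(a\chi_a-R)$, and the supremum is nonnegative. As $a\to0$, $\chi_a$ converges locally uniformly to $\chi=\zeta-\zeta(0)$. Since $\EE\chi(t)^2=\|K(\cdot+t)-K\|_2^2\leq C\min(t^2,1)$, we have
\[
\EE\sup_{|u|\leq t}\chi_a(u)^2\leq C\min(t^2,\log(2+t))\quad\text{uniformly in }a.
\]
By \eqref{eq:dyadic}, we may replace the supremum by that of $(a\chi_a-R)_+$ over $t_0\leq|t|\leq t_1$. The error, divided by $a^2$, tends to $0$ uniformly in $a$ as $t_0\to0$ and $t_1\to\infty$.

The maximum of the contributions of the two half-lines equals their sum minus their minimum. The minimum has mean $O(a^3)$, by (F3) and the independence of the two halves of $R$. Let $Y$ be a Brownian motion on $[t_0,t_1]$ minus its minimum, which is attained at a unique point $\vartheta$. By (F2), the positive half-line contributes
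\[
a^{-2}\,\EE\int_0^\infty k_{t_0}(y+Y(t_0))\,(y+Y(t_1))\,\bigl(\max(a\chi_a-Y)-y\bigr)_+dy.
\]
Substitute $y=ay'$. By dominated convergence, this tends to $\frac12\EE[k_{t_0}(Y(t_0))Y(t_1)\chi(\vartheta)_+^2]$. A Gaussian integral gives $\EE[k_{t_0}(R(\theta-t_0))/R(\theta-t_0)]=\sqrt{2/\pi}\,\theta^{-3/2}$. By (F4), the limit therefore equals
\[
\frac1{4\sqrt{2\pi}}\int_{t_0}^{t_1}\EE\chi(\theta)^2\,\theta^{-3/2}d\theta.
\]
The negative half-line contributes the same amount, which proves $(iii)$.

\paragraph{Assertion $(i)$.}
The upper bound follows from $(iii)$ and the boundedness of $\kappa$. For the lower bound, let $t=1+2r$. The variable $S_r(0)$ is the Wiener integral of a probability density supported by an interval of length $t$. Its variance is thus at least $1/t$, and it is independent of $S_r(u)$ for $u\geq t$. Restrict the supremum to $0$ and the minimizer of $R$ on $[t,\infty)$. With $N'$ an independent copy of $N$, (F3) yields
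\[
\kappa(r)\geq\EE\bigl(\sqrt{2/t}\,N-\sqrt t\,|N'|\bigr)_+=\frac{\sqrt{t+2/t}-\sqrt t}{\sqrt{2\pi}}\geq ct^{-3/2}.
\]
This completes the proof. \qed

\subsection{The Bootstrap Law: Proof of Theorem \ref{thm:law}}

\paragraph{Sketch of proof.}
We write $H_n^*(x)$ as a non-crossing probability whose boundaries are perturbed by Gaussian processes. Proposition~\ref{prop:rough} turns it into an integral over $\theta$ of local functionals of these processes. The integral concentrates around its mean, which we compute by freezing the coefficients at $\theta$.

\medskip
We may assume that $n$ is large. Fix $x\in[L^{-3/4},L^{3/4}]$ and put
\[
g=x/q_h,\qquad\delta=g/\sqrt n,\qquad\ell=L^2n^{-1/4},\qquad\Delta=\sqrt\delta\,\kappa(\sqrt n\,hj_h/x).
\]
Then $H_{n,h}(x)=\Pi(g-\Delta)$, and $g$ satisfies the conditions of Proposition~\ref{prop:rough}. All estimates below are uniform in $x$ and $h$. We work on a fixed small neighborhood of $I$, and take $h_0$ so small that displacements of order $h$ stay in the region where (A1) applies.

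\paragraph{First step: reduction to a non-crossing probability.}
Let $\phi_v(u)=\alpha_h(\alpha_h^{-1}(u)-hv)$. These maps are increasing, have derivatives bounded away from $0$ and $\infty$, and satisfy $\phi_v^{-1}=\phi_{-v}$.

Apply (F5) to the uniform variables $\alpha_s(s(X_i))$, and write the bridge as $\beta_0(u)-u\beta_0(1)$ with $\beta_0$ a Brownian motion. The process $Z=\beta_0\circ\alpha_s\circ\alpha_h^{-1}$ satisfies $dZ=\sigma\,d\beta$, where
\[
\sigma^2=(\alpha_s'/\alpha_h')\circ\alpha_h^{-1}=1+O(h)
\]
and $\beta$ is a Brownian motion, which we extend to $\RR$. Put $\widetilde Z(u)=\int Z(\phi_v(u))K(v)dv$ and $\psi=\widetilde\alpha_s\circ\alpha_h^{-1}$. Outside a negligible event, the scores are distinct, $|\beta_0(1)|\leq L$, and
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi(u)&=u+n^{-1/2}\{\widetilde Z(u)-u\beta_0(1)\}+\tO(1/n),\\
|\widetilde Z(u)-\widetilde Z(u')|&\leq CL(|u-u'|+n^{-2})^{1/2}.
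\end{aligned}
\end{equation}
For the rest of this step we fix such an outcome. The functions
\[
\xi_\pm(u)=\mp\{\widetilde Z(u\pm\delta(u))-\widetilde Z(u)\}
\]
are bounded by $\ell$ and obey the same modulus bound as $\widetilde Z$. We claim that
\begin{equation}\label{eq:reduction}
H_n^*(x)=\Pi(g-\xi_+,g-\xi_-)+\tO(n^{-1/2}).
\end{equation}

Let $\psi^{-1}(t)=\inf\{u:\psi(u)>t\}$. The jumps of $\psi$ are at most $1/n$, so $|\psi(\psi^{-1}(t))-t|\leq1/n$. Near $I$ we have $\widetilde\mv_s=M_h\circ\psi^{-1}$. Generate the bootstrap sample by inversion from uniform variables $U_i^*$. Then $\mv_s^{Boot}=\widetilde\mv_s\circ Q$, where $Q(t)=U^*_{(\lfloor nt\rfloor+1)}$. By (F5), $\sqrt n(Q(t)-t)=B(t)+\tO(n^{-1/2})$ outside a negligible event. Define
\[
u_\pm(u)=M_h^{-1}(M_h(u)\pm x/\sqrt n)=u\pm\delta(u)+\tO(1/n).
\]
The event $\{T_n^*\leq x\}$ then reads
\[
u_-(\psi^{-1}(t))\leq\psi^{-1}(Q(t))\leq u_+(\psi^{-1}(t))\quad\text{for all }t\in I.
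\]
Up to changes of $O(1/n)$ in the bounds, this says that $Q(t)$ lies between the two numbers $\psi(u_\pm(\psi^{-1}(t)))$. By \eqref{eq:psi},
\[
\pm\sqrt n\{\psi(u_\pm(u))-\psi(u)\}=g(u)-\xi_\pm(u)+\tO(n^{-1/2}).
\]

Say that a system of inequalities \textit{describes} $\{T_n^*\leq x\}$ if, outside a negligible event, $\{T_n^*\leq x\}$ lies between the two events obtained by lowering and raising the right-hand sides by $L^Cn^{-1/2}$. We have shown that it is described by
\[
\pm B(t)\leq(g-\xi_\pm)(\psi^{-1}(t)),\qquad t\in I.
\]
Replacing $\psi^{-1}(t)$ by $t$ would cost $n^{-1/4}$, which is too much. We change the bridge instead.

\begin{lemma}\label{lem:time}
Let $1/n\leq\tau\leq1/8$. Let $\psi:[0,1]\to[0,1]$ be nondecreasing, fix $0$ and $1$, and satisfy $|\psi(u')-\psi(u)-(u'-u)|\leq\tau|u'-u|^{1/2}+\tau^2$ for all $u,u'$. Then two Brownian bridges $B,B'$ can be coupled so that $\sup|B\circ\psi-B'|\lesssim\tau$ outside a negligible event.
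\end{lemma}

By \eqref{eq:psi}, the lemma applies with $\tau=L^Cn^{-1/2}$ once $\psi$ is extended affinely from a neighborhood of $I$ to $[0,1]$. Hence the event is described by $\pm B'\leq g-\xi_\pm$ on $\psi^{-1}(I)$. The gaps of this set are intervals on which $\psi$ is constant, so they have length $O(\tau^2)$. By the modulus bounds, the event is also described by the same inequalities on the interval $\widehat I=[\psi^{-1}(\varepsilon),\psi^{-1}(1-\varepsilon)]$.

Both $I$ and $\widehat I$ lie between two intervals $I^-\subset I^+$ whose endpoints differ by $\tO(n^{-1/2})$. Suppose that the lowered or raised inequalities hold on $I^-$ but fail on $I^+$, say for the upper sign and near the left endpoint $u_0$ of $I^-$. Outside a negligible event, we then have
\[
|B'(u_0)-g(u_0)|\leq y,\qquad B'(u)-B'(u_0)\leq2y+L(u-u_0)\text{ on }I^-,
\]
with $y=L^Cn^{-1/4}$. As in \eqref{eq:rep}, the initial value and the increments of $B'$ on $I^-$ have a bounded density with respect to the product of Lebesgue and Wiener measures. The maximum of a Brownian motion with drift $-L$, over a time bounded away from $0$, has density at most $CL$. The last display thus has probability at most $CLy^2=\tO(n^{-1/2})$. The other cases are symmetric. We may therefore replace $\widehat I$ by $I$, and \eqref{eq:reduction} follows because $\Pi$ is Lipschitz.

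\paragraph{Second step: concentration.}
Let $[\xi]$ denote $\xi$ truncated at $\pm\ell$, let $I^\circ=\{\theta\in I:d(\theta)\geq\ell^2\}$, and put
\[
G_\pm=\int_{I^\circ}p_g(\theta)\gamma_\theta([\xi_\pm])\,d\theta.
\]
The bound on $p_g$ gives $\int_{I\setminus I^\circ}p_g\lesssim\ell$ and $\|p_g\|_{L^2(I^\circ)}\lesssim1$. By \eqref{eq:reduction} and Proposition~\ref{prop:rough}$(i)$, outside a negligible event,
\begin{equation}\label{eq:G}
H_n^*(x)=\Pi(g)-G_+-G_-+\tO(\ell^2).
\end{equation}
Add to $\beta$ a primitive of some $\chi\in L^2(\RR)$. Since $\delta\leq\ell^2$, this changes $\xi_\pm(u)$ by at most $C\int_{u-\ell^2}^{u+\ell^2}\bar\chi$, where $\bar\chi=\int|\chi\circ\phi_v|K(v)dv$ near $I$ and $\bar\chi=0$ elsewhere. Note that $\|\bar\chi\|_2\leq C\|\chi\|_2$. By \eqref{eq:local} and the Cauchy--Schwarz inequality, $G_\pm$ changes by at most
\[
C\sum_k(1+|k|)^{-3/2}\int_{(k-1)\ell^2}^{(k+2)\ell^2}\int_{I^\circ}p_g(\theta)\bar\chi(\theta+z)\,d\theta\,dz\lesssim\ell^2\|\chi\|_2.
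\]
By (F6), $G_\pm=\EE G_\pm+\tO(\ell^2)$ outside a negligible event.

\paragraph{Third step: the mean.}
We treat $\xi=\xi_+$. For $\xi_-$, replace $[u,u+\delta]$ by $[u-\delta,u]$. Fix $\theta\in I^\circ$, let $V$ have density $K$, and put $a=j_h/q_h=|\alpha_h'|\circ\alpha_h^{-1}$. We compare
\begin{align*}
\xi(u)&=-\int\PP\{\phi_{-V}(w)\in[u,u+\delta(u)]\}\,\sigma(w)\,d\beta(w),\\
\xi^\theta(u)&=-\int\PP\{w-ha(\theta)V\in[u,u+\delta(\theta)]\}\,d\beta(w).
\end{align*}
The process $\xi^\theta(\theta+\cdot)$ has the law of $\sqrt{\delta(\theta)}\,S_r(\cdot/\delta(\theta))$, with $r=ha(\theta)/\delta(\theta)=\sqrt n\,hj_h(\theta)/x$. By scaling,
\[
\EE\sup_{u\in\RR}\{\xi^\theta(u)-R(u-\theta)\}=\Delta(\theta).
\]
To restrict the supremum to $I$, apply \eqref{eq:dyadic} and \eqref{eq:supS} to $\xi^\theta(\theta+\cdot)-\xi^\theta(\theta)$ with $t=2^kd(\theta)$, $k\geq0$. This gives
\begin{equation}\label{eq:frozen}
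\EE\gamma_\theta(\xi^\theta)=\Delta(\theta)+\tO(\ell^2d(\theta)^{-1/2}).
\end{equation}

For $h>0$, the mean value theorem shows that the density of $\phi_{-V}(w)$ at $z$ is
\[
\frac1{ha(z)}K\Bigl(\frac{w-z}{ha(z')}\Bigr)\quad\text{for some $z'$ between $z$ and $w$.}
\]
The functions $K$ and $1/a$ are Lipschitz and $\sigma=1+O(h)$. Hence $\sigma(w)$ times this density differs from the density of $w-ha(\theta)V$ by at most
\[
C(h+|z-\theta|)\,h^{-1}\II\{|z-w|\leq Ch\}.
\]
We integrate over $z\in[u,u+\delta(u)]$, take the $L^2$ norm in $w$ by Young's inequality, and then replace $\delta(u)$ by $\delta(\theta)$. The standard deviation of $\xi(u)-\xi^\theta(u)$ is thus at most
\[
C\bigl(h+\delta(u)+|u-\theta|\bigr)\min\Bigl(\sqrt{\delta(u)},\frac{\delta(u)}{\sqrt h}\Bigr)+|\delta(u)-\delta(\theta)|^{1/2}\lesssim\ell^2+\ell|u-\theta|^{1/2}.
\]
For $h=0$, only the second term on the left is present.

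Take a union bound over a grid of mesh $1/n$ and use the modulus bounds between grid points. Outside a negligible event, we get $|\xi(u)-\xi^\theta(u)|\lesssim\ell^2+\ell|u-\theta|^{1/2}$ for all $u\in I$, and both processes are bounded by $\ell$ on $I$. Lemma~\ref{lem:local}, together with the Cauchy--Schwarz inequality on the negligible event, yields $\EE\gamma_\theta([\xi])=\EE\gamma_\theta(\xi^\theta)+\tO(\ell^2)$.

Since $\int_{I^\circ}p_g(\theta)d(\theta)^{-1/2}d\theta\lesssim1$, \eqref{eq:frozen} now gives $\EE G_\pm=\int_Ip_g\Delta+\tO(\ell^2)$. By Proposition~\ref{prop:kappa}, $\Delta$ is bounded by $\ell$ and $\ell$-Lipschitz. Combining \eqref{eq:G} with Proposition~\ref{prop:rough}$(ii)$, we conclude that outside a negligible event
\begin{equation}\label{eq:fixedx}
H_n^*(x)=\Pi(g-\Delta)+\tO(\ell^2)=H_{n,h}(x)+\tO(n^{-1/2}).
\end{equation}

\paragraph{Fourth step: uniformity in $x$.}
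By a union bound, \eqref{eq:fixedx} holds simultaneously on a grid of mesh at most $1/n$ in $[L^{-3/4},L^{3/4}]$ that includes the endpoints. The function $H_n^*$ is monotone. The function $H_{n,h}$ is $L^C$-Lipschitz on this interval, by \eqref{eq:rep} and Proposition~\ref{prop:kappa}. So \eqref{eq:fixedx} holds on the whole interval.

For $x\leq L^{-3/4}$ we have $\Delta\geq0$, and (F1) gives $H_{n,h}(x)\leq Ce^{-cL^{3/2}}$. For $x\geq L^{3/4}$ we have $\Delta\leq g/2$, so $1-H_{n,h}(x)\leq Ce^{-cL^{3/2}}$. The monotonicity of $H_n^*$ extends \eqref{eq:fixedx} to these two ranges. \qed

\subsection{Coverage: Proofs of Theorem \ref{thm:band} and Corollary \ref{cor:extra}}

With $U_i=\alpha_s(s(X_i))$, we have $\widehat\mv_s(t)=\mv_s(U_{(\lfloor nt\rfloor+1)})$ on $I$ outside a negligible event. As in \citep{CT18}, (F5) and a Taylor expansion give $\sqrt n(\widehat\mv_s-\mv_s)=qB+\tO(n^{-1/2})$ outside a negligible event. Since $\Pi$ is Lipschitz,
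\begin{equation}\label{eq:true}
\sup_x|H_n(x)-H(x)|\lesssim n^{-1/2}.
\end{equation}
Let $m_2=\int v^2K(v)dv$. Under (A3), $\alpha_h=\alpha_s+\frac12m_2h^2\alpha_s''+o(h^2)$ in $\mathcal C^1$ on compact subsets of $J$. Therefore
\[
\alpha_h^{-1}=\alpha_s^{-1}-\tfrac12m_2h^2\,(\log f_s)'\circ\alpha_s^{-1}+o(h^2).
\]
Substituting in $q_h=(\lambda_s'/\alpha_h')\circ\alpha_h^{-1}$, we find, uniformly on $I$,
\begin{equation}\label{eq:bias}
q_h=q\,(1+h^2b+o(h^2)),\qquad j_h=j+O(h^2).
\end{equation}

For $x\in[L^{-3/4},L^{3/4}]$, \eqref{eq:bias} and Proposition~\ref{prop:kappa}$(i)$ give $|g-\Delta-x/q|\lesssim h^2+D_{n,h}$. The same bound follows for $|H_{n,h}(x)-H(x)|$. For other $x$, this difference is at most $Ce^{-cL^{3/2}}$. Theorem~\ref{thm:law} and \eqref{eq:true} now give $(i)$.

Since $b$ is continuous, there are $L$-Lipschitz functions $b_n$ converging uniformly to $b$. Let $x=\nu+z$ with $|z|\leq Ln^{-1/4}$. By \eqref{eq:bias}, Proposition~\ref{prop:kappa} and $h^2\leq n^{-1/4}$,
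\[
g-\Delta=\frac\nu q-\frac1q\Bigl\{n^{-1/4}\sqrt{\nu q}\,\kappa(\sqrt n\,hj/\nu)+\nu h^2b_n-z\Bigr\}+o(h^2)+\tO(n^{-1/2}).
\]
Apply Proposition~\ref{prop:rough}$(ii)$ at the boundary $\nu/q$, with $\ell=L^2n^{-1/4}$. Uniformly in $z$,
\[
H_{n,h}(\nu+z)=1-\eta+H'(\nu)(z-D_{n,h}-\bar bh^2)+o(h^2)+\tO(n^{-1/2}).
\]
As $H'(\nu)>0$ and $D_{n,h}+\bar bh^2=O(n^{-1/4})$, Theorem~\ref{thm:law} gives $(ii)$.

The same expansion and \eqref{eq:true} give $H_n(\nu+z)=1-\eta+H'(\nu)z+\tO(n^{-1/2})$. By $(ii)$, up to a negligible term, the coverage lies between the two numbers $H_n(\nu+D_{n,h}+\bar bh^2\pm e_n)$. This proves $(iii)$.

For the corollary, \eqref{eq:D} shows that $D_{m,0}=2D_{n,0}+O(1/n)$. Applying $(ii)$ to both samples gives $2\widehat\nu_n-\widehat\nu_m=\nu+\tO(n^{-1/2})$ outside a negligible event. We conclude as for $(iii)$. \qed

\subsection{Lower Bound: Proof of Proposition \ref{prop:lower}}

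Write $M=\mv_s$. Let $\chi$ be a smooth function equal to $1$ near $I$, with compact support in $\alpha_s(J)$. Let $\varphi_n=M^{-1}((1+n^{-1/2}\chi)M)$ on the support of $\chi$, and let $\varphi_n$ be the identity elsewhere. For large $n$, this is a diffeomorphism of $[0,1]$, as smooth as $M$, with $\varphi_n'=1+O(n^{-1/2})$. Define $dF_n/dF=(\varphi_n^{-1})'\circ\alpha_s\circ s$. Under $F_n$ the mass function is $\varphi_n^{-1}\circ\alpha_s$, which has the announced regularity. The $\mv$ curve is $M\circ\varphi_n$, which equals $(1+n^{-1/2})M$ near $I$.

By the representation through uniform order statistics, the law of $T_n$ under $F_n$ is that of $(1+n^{-1/2})T_n$ under $F$, up to a negligible error. By \eqref{eq:true}, some fixed compact subinterval of $(0,\infty)$ has $H_n$-mass at least $1/2$. It is covered by $O(\sqrt n)$ intervals of the form $(x,(1+n^{-1/2})x]$, one of which must have mass at least $cn^{-1/2}$. Hence $\sup|H_n^F-H_n^{F_n}|\geq cn^{-1/2}$.

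The $\chi^2$ divergence between $F_n^{\otimes n}$ and $F^{\otimes n}$ is at most $(1+C/n)^n-1$, which is bounded. The two error probabilities of any test between them therefore have a sum bounded away from zero \citep[Theorem~2.2]{Tsybakov}. Apply this to the test that selects the distribution function closer to $\check H$. \qed

\section{Technical Results}\label{sec:technical}

\subsection{Proof of Lemma \ref{lem:local}}

The value at $t=\theta$ is at least $-\ell$, so both suprema may be restricted to $\{t:R(t-\theta)\leq2\ell\}$. By scaling, this set meets $I_k$ with probability at most $\PP\{\min_{[k,k+1]}R\leq2\}$. For $k\geq0$, the strong Markov property bounds this by $C\,\PP\{R(k+1)\leq3\}\leq C(1+k)^{-3/2}$. Negative $k$ are symmetric, and \eqref{eq:local} follows. Under the additional hypothesis, the sum is $\lesssim\ell^2\sum_{|k|\leq1+\ell^{-2}}(1+|k|)^{-1}\lesssim\ell^2$. \qed

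\subsection{Proof of Lemma \ref{lem:weights}}

We drop $\theta$ and the sign, and write $\bar t$ for $t_\pm$. Whatever the starting point, the equation $dR=dW+dt/R$ gives $\int_0^tdu/R(u)\leq|R(t)-R(0)|+|W(t)|$. Hence
\[
\sup_{u\leq t}|\log\mathcal E_u|\leq\sup_{u\leq t}\Bigl|\int_0^ug'\,dW\Bigr|+L|R(t)-R(0)|+L|W(t)|+L^2t.
\]
For $t\leq L^{-2}$, the right-hand side has Gaussian tails at scale $L\sqrt t$. In particular, $\mathcal E_T$ has a bounded second moment, and so has $\mathcal E_{2T}/\mathcal E_T$ conditionally on the past at time $T$.

Let $A_t=\{R<2g\text{ on }[0,t]\}$. By (F2) and the Cameron--Martin formula,
\begin{equation}\label{eq:Nt}
N_t=\mathcal E_t\,\II_{A_t}\frac{u_t(R(t))}{R(t)},\qquad
u_t(y)=\EE\bigl[\rho(g(\bar t)-\omega(\bar t))\,\II\{0<\omega<2g\text{ on }[t,\bar t]\}\bigr]\leq C,
\end{equation}
where $\omega$ is a Brownian motion with drift $g'$ started from $y$ at time $t$. Take $t=2T$ and condition on the past at time $T$. Since $\EE[R(2T)^{-2}\mid R(T)]\leq1/T$, the Cauchy--Schwarz inequality gives
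\begin{equation}\label{eq:NT}
N_T=\mathcal E_T\,\II_{A_T}\,v(R(T))\quad\text{for a function $v$ with }0\leq v\leq CT^{-1/2}.
\end{equation}
Thus $N_0\leq CT^{-1/2}$. Also $N_0>0$, because $A_{\bar t}$ has positive probability.

Assume now that $T\geq\ell^2$, and consider the event
\[
\mathcal G=\bigl\{R(t)\leq L\sqrt{t\vee\ell^2}\text{ and }|\log\mathcal E_t|\leq L^2\sqrt{t\vee\ell^2}\text{ for all }t\leq T\bigr\}.
\]
A union bound over $O(L)$ dyadic scales shows that $\mathcal G^c$ is negligible. By \eqref{eq:NT} and $T\geq e^{-2L}$, so is $\EE[N_T\II_{\mathcal G^c}]$. On $\mathcal G$, the event $A_T$ holds and $\mathcal E_T\leq2$.

\paragraph{Assertion (a).}
Use the change of measure of \eqref{eq:Nt} at time $T$. The part of the expectation carried by $\mathcal G$ is at most
\[
C\int_0^\infty k_T(y)\,\PP\bigl\{0<\textstyle\min_{[T,\bar t]}\omega\leq2\ell\bigm|\omega(T)=y\bigr\}\,dy.
\]
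We have $k_T\leq C/T$. By translation invariance, the probability integrates to $2\ell$. This proves (a).

\paragraph{Assertion (b).}
Let $R'$ be a second Bessel process from $0$, independent of $R$ until their first meeting time $\varsigma\geq r$ and equal to $R$ afterwards. Primes denote quantities computed from $R'$. The process $R'$ is independent of $(R(t))_{t\leq r}$, so
\[
N_r-N_0=\EE[N_T-N_T'\mid R(t),\,t\leq r].
\]
The complement of $\mathcal G\cap\mathcal G'$ contributes a variable whose absolute value has negligible mean. On $\mathcal G\cap\mathcal G'$, formula \eqref{eq:NT} gives
\[
|N_T-N_T'|\lesssim T^{-1/2}\bigl(\II\{\varsigma>T\}+\sqrt{\varsigma\wedge T}\bigr),
\]
because $R(T)=R'(T)$ and $\mathcal E_T/\mathcal E_T'=\mathcal E_\varsigma/\mathcal E_\varsigma'$ when $\varsigma\leq T$.

Between $r$ and $\varsigma$, the process $|R-R'|$ is $\sqrt2$ times a Brownian motion plus a negative drift. Given the two paths up to time $r$, with $R(r),R'(r)\leq L\sqrt r$, the probability that $\varsigma>t$ is therefore at most $CL\sqrt{r/t}$. The conditional means of $\II\{\varsigma>T\}$ and $\sqrt{\varsigma\wedge T}$ are then $\tO(\sqrt{r/T})$ and $\tO(\sqrt r)$. This proves (b). \qed

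\subsection{Proof of Lemma \ref{lem:time}}

We run L\'evy's midpoint construction for both processes with the same Gaussian variables, in the spirit of the dyadic scheme of \citet{KMT}. Both processes vanish at $0$ and $1$. Suppose that they are defined at the endpoints of a dyadic interval $[u,u']$ of length $D\geq64\tau^2$, with midpoint $w$. The increments $D_1,D_2$ of $\psi$ over the two halves satisfy $|D_i-D/2|\leq\tau\sqrt D\leq D/8$. With $p=D_1/(D_1+D_2)$ and a fresh Gaussian variable $N$, set
\begin{align*}
B'(w)&=\tfrac12B'(u)+\tfrac12B'(u')+\tfrac12\sqrt D\,N,\\
B(\psi(w))&=(1-p)B(\psi(u))+pB(\psi(u'))+\sqrt{pD_2}\,N.
\end{align*}
Once the intervals are shorter than $64\tau^2$, complete each process according to its conditional law. Both are Brownian bridges.

We have $p=\frac12+O(\tau/\sqrt D)$ and $\sqrt{pD_2}=\frac12\sqrt D+O(\tau)$. The error $E=B\circ\psi-B'$ thus satisfies
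\[
|E(w)|\leq\max(|E(u)|,|E(u')|)+C\tau\bigl(|B'(u')-B'(u)|/\sqrt D+|N|\bigr).
\]
Outside a negligible event, each of the $O(L)$ levels increases the maximal error by $O(\tau L)$. The final intervals and their images under $\psi$ have length $O(\tau^2)$, so (F1) completes the proof. \qed

\end{document}
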